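# Randomized dual descent beyond the log-squared barrier for constrained MDPs with large state spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider discounted Markov decision processes with one constraint and ask how many exact expectations under the transition kernel are needed to solve them. Policy gradient primal-dual mirror descent has error $O(1/\sqrt T)$ after $T$ exact gradients, and bisection or cutting planes reduce this to $\exp(-\Omega(\sqrt T))$. We give a randomized method whose output is, with high probability, feasible and within $\exp(-T^{2/3-o(1)})$ of optimal, whenever the logarithm of the model size is $T^{o(1)}$. It needs no coverage or mixing assumption. We also show that no deterministic method improves on $\exp(-T^{1/2+o(1)})$, even on models of size polynomial in $T$.**

## I. Introduction

Lagrangian methods solve a constrained Markov decision process (constrained MDP) [1] by alternating policy improvement with multiplier updates. Ding and Jovanović [2, Theorem 6] analyzed this scheme for general Bregman distances. With horizon $H=1/(1-\gamma)$ and feasibility margin $\xi\le1$, their result gives optimality gap and constraint violation $\epsilon$ after $O(H^4/(\xi\epsilon)^2)$ exact gradients. Searching over the multiplier is faster, but it nests two loops of length about $L=\log(eH/(\xi\epsilon))$ and costs $O(HL^2)$.

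Our contribution: We lower the exponents of both $H$ and $L$. For every integer $d\ge1$, we find a feasible $\epsilon$-optimal mixture of two policies using
$$O\big(L\,(HL)^{\frac12+\frac1{4d+2}}\big)$$
exact one-step expectations, up to a factor polylogarithmic in $H$, $L$, and the model size. Randomization is necessary for this gain. Unlike [2], the faster rate requires a finite state space. A deterministic variant covers arbitrary state spaces at cost $O(HL^2)$.

Related work: The rate in [2] was first obtained for natural policy gradient [3] and was improved to $O(\log T/T)$ in [4]. The closest results are bisection under state coverage [5] and cutting planes under uniform ergodicity [6]. Both take order $\log^2(1/\epsilon)$ gradients in total. The linear rate in [7] has problem-dependent constants, and the recent coverage-free bounds in [8] are polynomial in $1/\epsilon$.

Several of our tools are borrowed. The sampler adapts linear sketches for $\ell_1$ sampling [9], [10]. Combining samples with exact expectations follows variance-reduced value iteration [11], and our error bound is a multiplicative form of the total-variance argument [12]. Reusing samples across short-horizon subproblems comes from [13], and we justify it by random rounding as in [14]. Sampling in proportion to a value estimate goes back to adaptive importance sampling [15]. Our main step is to reduce the whole constrained problem to $O(L)$ problems whose values are already known, at every state, up to a constant factor.

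Paper organization: Section II sets up the problem. Section III gives the method and its guarantee, Section IV treats deterministic methods, and Section V lists open questions.

## II. Preliminaries

A constrained MDP has states $S$, finitely many actions $A$, a kernel $P$, reward and utility $r,g:S\times A\to[0,1]$, a discount $\gamma\in[0,1)$, an initial distribution $\rho$, and an offset $b>0$. Write $V_f^\pi$ and $Q_f^\pi$ for the discounted value functions of policy $\pi$ under reward $f$, and $v(\rho)=\mathbb E_{s\sim\rho}v(s)$. The problem is
$$V_r^\star=\sup_\pi\{V_r^\pi(\rho):V_g^\pi(\rho)\ge b\}.\tag{1}$$
As in [2], the output may be a mixture, meaning that one policy is drawn at time zero and followed thereafter.

*Assumption 1 (Slater Condition):* For a known $\xi\in(0,1]$, some policy has $V_g^\pi(\rho)\ge b+\xi$.

Only $P$ is unknown. A *backup* takes a bounded $v:S\to\mathbb R$ and returns the function
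$$Pv(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}v(s').$$
We count backups and allow other computation in exact real arithmetic. Since $|S|$ backups reveal $P$, the case of interest is that of large $S$.

Every exact gradient $Q_f^\pi=f+\gamma PV_f^\pi$ contains a backup, and we charge earlier methods only one backup per gradient. The two oracles are not identical, because we choose $v$ freely. The lower bound in Section IV allows both.

### A. Dual Certificates

Fix $\epsilon,\delta\in(0,1)$ and set
$$\Lambda=\frac{4H}\xi,\qquad \kappa=\frac{\epsilon}{4\Lambda},\qquad \eta=\frac{\kappa^2}4,\qquad \iota=\log\frac{e|S||A|HL}{\delta}.$$
Let $V_\lambda^\star$ be the optimal value function for reward $r+\lambda g$. The tightened dual function
$$F(\lambda)=V_\lambda^\star(\rho)-\lambda(b+\kappa),\qquad\lambda\ge0,$$
is convex and $H$-Lipschitz. Since $F(0)\le H$ and $F(\lambda)\ge\lambda\xi/2$, it attains its minimum $F^\star\ge0$ in $[0,\Lambda]$.

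A pair $z=(\lambda,U)$ with $U$ bounded is a *certificate* if
$$c_z(s,a):=U(s)-(r+\lambda g+\gamma PU)(s,a)\ge0\quad\text{for all }(s,a).$$
Its *excess* is $W_z=U-V_\lambda^\star\ge0$. Its *objective* is $y(z)=U(\rho)-\lambda(b+\kappa)=F(\lambda)+W_z(\rho)$.

*Lemma 1 (Excess):* (i) $W_z$ is the fixed point of $\mathcal TX=\min_a(c_z+\gamma PX)$. If $X\le\mathcal TX$, then $(\lambda,U-X)$ is a certificate.

(ii) For certificates $z_0,z_1$, the excess $W_x$ of $z_x=(1-x)z_0+xz_1$ is concave in $x$. Hence, for $x,x'\in(0,1)$,
$$W_{x'}\ge\min\Big\{\frac{x'}x,\frac{1-x'}{1-x}\Big\}W_x.\tag{2}$$

Part (i) follows from $\mathcal TX=U-\max_a(r+\lambda g+\gamma P(U-X))$. Part (ii) holds because $V_\lambda^\star$ is convex in $\lambda$ and $W_x\ge0$.

## III. Method and Theory

We reduce (1) to a sequence of unconstrained problems and solve each of them with a sampled model.

### A. Dual Level Descent

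Put $\tau=2^{-8}$ and $K=2^{11}$. A *refinement problem* consists of a cost $c\ge0$ and a guess $w$. The fixed point $W>0$ of $\mathcal TX=\min_a(c+\gamma PX)$ is promised to satisfy
$$w/K\le W\le Kw,\qquad \sup W/\inf W\le e^{\bar L},\tag{3}$$
where $\bar L$ is a sufficiently large absolute multiple of $L$. The task is to find $X$ with
$$X\le\mathcal TX,\qquad(1-2\tau)W\le X\le(1-\tau)W.\tag{4}$$

Algorithm 1 maintains certificates $z_0,z_1$, an accuracy $h$, and slope bounds $\sigma_0,\sigma_1$. Its *probes* are the positions $0$, $x_0$, $1-x_1$, $1$, and $j/64$ for $1\le j\le63$, where
$$x_i=\min\Big\{\frac12,\frac{h}{16\sigma_i(\lambda_1-\lambda_0)}\Big\}.$$
A *move* is one update in line 4, 5, or 6. Initially and after every move, we solve the refinement problem for $z_x$ at each probe $x$. This gives $X_x$ and the estimate $\hat F_x=y(z_x)-X_x(\rho)$.

The initial guess is $4H\Lambda$. Afterwards each probe uses its previous output as its guess, except that a replaced endpoint uses the output of the probe that replaced it.

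**Algorithm 1** Dual Level Descent

1. **Initialization:** $z_0=(0,4H\Lambda)$, $z_1=(\Lambda,4H\Lambda)$, $h=4H\Lambda$, and $\sigma_0=\sigma_1=H$.
2. **While** $h>\eta$, repeat lines 3–6.
3. Set $\hat F^\star=\min_{1\le j\le63}\hat F_{j/64}$.
4. **While** $\hat F_0>\hat F^\star+h/4$, replace $z_0$ by $z_{x_0}$. In the same move, halve $\sigma_0$ if $\hat F_0-\hat F_{x_0}\le h/64$ held before the replacement.
5. Do the same at the right end, using $z_1$, $z_{1-x_1}$, and $\sigma_1$.
6. Replace each $z_i=(\lambda_i,U_i)$ by $(\lambda_i,U_i-X_i)$, and halve $h$.
7. **Output:** Compute $\eta$-optimal deterministic policies $\pi_\pm$ for the multipliers $\lambda_\pm=\max\{\lambda_0\pm\kappa,0\}$. Estimate their rewards and utilities within $\kappa/4$. Among their mixtures with estimated utility at least $b+\kappa/4$, return one with the largest estimated reward.

### B. Randomized Refinement

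Fix a refinement problem with finite $S$. For positive functions, let $\operatorname{dist}(X,Y)=\|\log X-\log Y\|_\infty$ be the Thompson metric. For $n\ge1$ and $V>0$, let $J_nV$ be the fixed point of
$$\mathcal SY=\frac{V+n\mathcal TY}{n+1}.\tag{5}$$

A *batch* contains, for each pair $(s,a)$, independent states $s_1,\dots,s_N$ with law
$$\nu_{s,a}(s')=P(s'|s,a)w(s')/Pw(s,a).$$
Samples for different pairs may be dependent. Given a batch and a reference function $X>0$, one backup defines
$$\hat Pv(s,a)=PX(s,a)\,\frac{\sum_i(v/w)(s_i)}{\sum_i(X/w)(s_i)}.\tag{6}$$
Let $\hat{\mathcal S}$ be (5) with $\hat P$ in place of $P$. The *empirical solution* is $\lim_{j\to\infty}\hat{\mathcal S}^j0$, and computing it needs no further backups.

Algorithm 2 uses large constants $D'$ and $D$, chosen in this order and depending only on $d$. Its parameters are
$$k=\lceil H(\bar L+7)\rceil,\quad G=4k/\tau,\quad\theta=G^{1/(2d+1)},\quad p=e^{-D\iota},$$
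$$n_l=\theta^l,\quad\zeta_l=p^{2(d-l)+1},\quad R_l=3^{d-l}\log(2eK^2)\qquad(1\le l\le d).$$

**Algorithm 2** Randomized Refinement

1. **Initialization:** For each level $l$ and each iteration index $i$ of $\mathrm{Solve}_l$, draw an independent batch with $N=\lceil D'\theta^{d+1}\log(4|S||A|/p)\rceil$. All calls reuse these batches.
2. Set $Z=V^\circ=w/(2K)$ and $\mu=n_d/G$. Repeat $Z\leftarrow\mathrm{Solve}_d(\mu V^\circ+(1-\mu)Z)$ for $\lceil D'\theta^{d+1}\log G\rceil$ steps. **Return** $(1-\tau)Z$.

**Procedure** $\mathrm{Solve}_l(V)$

3. Set $Z=V$ and $u=2R_l$. For $i=1,2,\dots$, repeat lines 4–5 while $u>p\zeta_l$.
4. Set $X=Z$ if $l=1$. Otherwise set $X=\mathrm{Solve}_{l-1}(V/\theta+(1-1/\theta)Z)$.
5. Let $Z$ be the empirical solution of (5) with $n=n_l$, reference $X$, and batch $(l,i)$. Halve $u$.
6. Draw a fresh uniform shift $\omega\in[0,1)$. Round each entry of $\log Z$ down to $\zeta_l(\mathbb Z+\omega)$ and **return** $Z$.

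### C. Convergence Analysis

Lemma 2 is the reduction. It uses $O(L)$ refinements in total, rather than $O(L)$ for each multiplier; see Appendix A.

*Lemma 2:* If its refinements are solved correctly, Algorithm 1 poses $O(L)$ of them, all satisfying (3), and makes $O(L)$ other backups. Its output is feasible and $\epsilon$-optimal.

Lemma 3 produces batches from backups; see Appendix B.

*Lemma 3:* Let $N\ge\log(2|S||A|/p)$. Using $O(N\log(e|S|)\log(N|S||A|/p))$ backups, one can generate an array that agrees with a batch except with probability $p$.

Line 4 of Algorithm 2 makes the Bellman residual small, as Lemma 4 shows; see Appendix C.

*Lemma 4:* The maps $\mathcal T,\mathcal S,J_n$ are nonexpansive in $\operatorname{dist}$, and $J_nW=W$. Let $V,Z$ be within distance $R$ of $W$, let $1\le\vartheta\le n$, and put $X=J_{n/\vartheta}(V/\vartheta+(1-1/\vartheta)Z)$. Then
$$\operatorname{dist}(X,J_nV)\le(1-e^{-2R}/\vartheta)\operatorname{dist}(Z,J_nV),\tag{7a}$$
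$$(n+1)(X-\mathcal SX)=(\vartheta-1)(Z-X).\tag{7b}$$

A small residual lets line 5 halve the error with about $n\theta$ samples; see Appendix D.

*Lemma 5:* Let $R,n,\theta\ge1$ and $0<u\le R$. Let $V,w$ be within distance $R$ of $W$, put $Y=J_nV$, and suppose that
$$\operatorname{dist}(X,Y)\le2u,\qquad\mathcal SX\ge X-\frac{Ru\theta}nY.\tag{8}$$
Take a batch independent of $(V,X)$ with $N\ge C_Rn\theta\log(4|S||A|/p)$, where $C_R$ depends only on $R$. With probability at least $1-p$, the empirical solution is within distance $u/2$ of $Y$.

Rounding allows the batches to be reused, which gives Lemma 6; see Appendix E.

*Lemma 6:* Algorithm 2 attains (4) with probability at least $1-\sqrt p$, using $O_d(\theta^{d+1}\iota^{d+3})$ backups.

Our main result combines Lemmas 2 and 6; see Appendix F.

*Theorem 7 (Subquadratic Bound):* Let Assumption 1 hold, let $S$ be finite, and let $d\ge1$ be an integer. Algorithms 1 and 2 use at most
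$$T=C_d\,L\,(HL)^{\frac12+\frac1{4d+2}}\,\iota^{d+3}\tag{9}$$
backups, where $C_d$ depends only on $d$. With probability at least $1-\delta$, they return a mixture $\hat\pi$ of two deterministic policies with
$$V_r^\star-V_r^{\hat\pi}(\rho)\le\epsilon,\qquad V_g^{\hat\pi}(\rho)\ge b.\tag{10}$$
For any measurable $S$, replacing Algorithm 2 by value iteration attains (10) deterministically with $O(HL^2)$ backups.

To read (9) as a rate, fix $\gamma,\xi,\delta$ and suppose that $\log(|S||A|)=T^{o(1)}$. The gap is then at most $\exp(-T^{(2d+1)/(3d+2)-o(1)})$. The exponent is $3/5$ for $d=1$ and tends to $2/3$ as $d$ grows. The bounds of [5], [6] correspond to exponent $1/2$.

## IV. Deterministic Methods

The gain in Theorem 7 cannot be obtained from finiteness of $S$ or from the backup oracle alone. We combine a resisting oracle [16] with a sawtooth construction in the spirit of [17]; see Appendix G.

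*Theorem 8 (Randomization Is Necessary):* Let $\gamma\in[1/2,1)$ and $T\ge H^2$. Consider a deterministic algorithm that makes $T$ queries, each a backup or an exact evaluation $Q_f^\pi$ for any stationary $\pi$ and any reward $f$. Suppose it returns a mixture $\hat\pi$ of at most $T$ stationary policies. There is a constrained MDP with $|S|=O(T^3)$, $|A|=O(T^2)$, and $\xi=1/2$ on which
$$V_r^\star-V_r^{\hat\pi}(\rho)+\max\{b-V_g^{\hat\pi}(\rho),0\}\ge\exp\big(-C\sqrt{T\log T/H}\big),$$
where $C$ is an absolute constant.

For fixed $\gamma$, Theorem 7 gives error $\exp(-T^{2/3-o(1)})$ on all models of this size and margin. Randomization therefore saves a polynomial factor in $\log(1/\epsilon)$.

## V. Conclusion

A constrained MDP with one constraint can be solved with about $\sqrt H\log^{3/2}(1/\epsilon)$ exact expectations, without coverage or mixing. The result concerns queries rather than running time. We have not shown that the exponent $3/2$ is optimal for randomized methods. It also remains open whether the gain extends to several constraints, to infinite state spaces, or to methods that observe only $Q_r^\pi$ and $Q_g^\pi$.

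## Appendix

### A. Proof of Lemma 2

*Invariants.* We maintain three properties, all of which hold initially:

- $[\lambda_0,\lambda_1]$ contains a minimizer of $F$.
- $y(z_0),y(z_1)\le F^\star+h$.
- The slopes of $F$ on this interval lie in $[-\sigma_0,\sigma_1]$.

The second property gives $W_x(\rho)\le h$. By (4),
$$F(\lambda_x)\le\hat F_x\le F(\lambda_x)+h/128.$$
Some position $j/64$ lies within $1/64$ of the minimizer, on the side of the farther endpoint. By convexity, $F\le F^\star+h/32$ there. Thus $F^\star\le\hat F^\star\le F^\star+h/16$.

When line 4 moves, $F(\lambda_0)-F^\star>h/8$. The minimizer is therefore more than $h/(8\sigma_0)$ away. The step has length $h/(16\sigma_0)$ and does not pass it. If $\sigma_0$ is halved, the true decrease of $F$ is at most $h/32$, so convexity justifies the new slope bound. Otherwise $F$ decreases by at least $h/128$, which happens at most 128 times for each $h$. Halving requires $\sigma_0>\eta/(8\Lambda)$, so it occurs $O(L)$ times overall.

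Line 5 is symmetric. After line 6, both objectives are at most $F^\star+h/16+h/4+h/128\le F^\star+h/2$, in terms of the old $h$. The invariants persist, and there are $O(L)$ moves.

*The promise (3).* Suppose a move changes an interior probe from $x$ to $x'$. Both $x'/x$ and $(1-x')/(1-x)$ lie in $[1/2,4]$.

In line 4, the new probe has position $\tilde x=x_0+(1-x_0)x'$ on the old segment. Since $x_0\le\min\{1/2,32x\}$, we have $\tilde x/x\in[1/2,36]$ and $(1-\tilde x)/(1-x)\in[1/4,4]$. By (2), its excess changes by a factor of at most 36. Each endpoint has exactly the excess of the probe that supplies its guess. Line 5 is again symmetric.

In line 6, concavity and (4) give
$$W_x\ge W_x-(1-x)X_0-xX_1\ge\tau W_x.$$
The change of position costs at most another factor of 4. Hence all guesses are within a factor $K$. The initial excess lies in $[2H\Lambda,4H\Lambda]$, so after $O(L)$ moves $\sup W/\inf W=e^{O(L)}$.

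*Line 7.* For $\lambda_\pm$, start from the constant certificate $4H\Lambda$ and repeatedly subtract a refinement output. Each subtraction multiplies the excess by a factor in $[\tau,2\tau]$, so (3) persists. After $O(L)$ steps, $0\le U-V^\star_{\lambda_\pm}\le\eta/H$. A greedy action for $U$ then has $c_z\le\eta/H$, so the greedy policy is $\eta$-optimal. The same procedure with one action per state evaluates $\pi_\pm$.

Put $m(\pi)=V_g^\pi(\rho)-b-\kappa$. From
$$F^\star+\eta\ge F(\lambda_0)\ge F(\lambda_\pm)-\eta+(\lambda_0-\lambda_\pm)m(\pi_\pm)$$
we get $m(\pi_+)\ge-\kappa/2$. If $\lambda_0\ge\kappa$, we also get $m(\pi_-)\le\kappa/2$, so some mixture has $|m|\le\kappa/2$. If $\lambda_0<\kappa$, take $\pi_+$, for which $\lambda_+m\le2\kappa H$. In both cases we have a mixture $\pi$ with $m(\pi)\ge-\kappa/2$ and $\lambda_+m(\pi)\le\Lambda\kappa$.

Every mixture of $\pi_\pm$ satisfies
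$$V_r^\pi(\rho)+\lambda_+m(\pi)\ge F^\star-\eta-2\kappa H\ge F^\star-\Lambda\kappa.$$
Weak duality gives $F^\star\ge V_r^\star-\Lambda\kappa$. Our mixture therefore has gap at most $3\Lambda\kappa$ and is eligible in line 7. The selected mixture is feasible and has gap at most $3\Lambda\kappa+\kappa/2\le\epsilon$. ∎

### B. Proof of Lemma 3

In one trial, give each state an independent unit-rate Poisson process on $(0,1]$. A point $x$ belonging to state $s_x$ receives an independent uniform code $\chi_x\in\{\pm1\}^B$. Draw one more code $\chi_0$. Once $Pw$ is known, $B$ backups compute, for all pairs simultaneously,
$$Z=\chi_0+\sum_x\frac{\nu(s_x)}x\chi_x,\qquad\nu=\nu_{s,a}.$$
Choose uniformly among the points whose code equals $\operatorname{sign}Z$ and output its state. If there is no such point, output nothing.

Fix a pair. Call $\nu(s_x)/x$ the weight of $x$, and call $x$ heavy if its weight is at least 1 and light otherwise. The rescaled positions $x/\nu(s_x)$ of the heavy points form a unit-rate Poisson process on $(0,1]$. Their states are independent draws from $\nu$, independent of the rescaled positions, the codes, and the light points. The vector $Z$ does not depend on these states. Thus an ideal decoder that considers only heavy points outputs an exact sample whenever it outputs anything.

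Condition on the positions and fix a light point. In each coordinate, with probability at least $1/4$, $\chi_0$ opposes its code and the remaining symmetric sum does not favor it. That coordinate is then a mismatch. The expected number of points is $|S|$, so the two decoders differ with probability at most $|S|(3/4)^B$.

Let $\ell=\log(e|S|)$. With probability at least $1/(16\ell)$, exactly one rescaled position lies in $(0,1/(8\ell)]$. The points outside this range are independent of that event. Their total weight, plus 1 for $\chi_0$, has mean
$$1+\sum_{s'}\nu(s')\log\frac1{\nu(s')}+\log(8\ell)\le4\ell.$$
By Markov's inequality it is below $8\ell$ with probability at least $1/2$. In that case the one large point determines $\operatorname{sign}Z$. The ideal decoder therefore succeeds with probability at least $1/(32\ell)$.

By a Chernoff bound, $\lceil256N\ell\rceil$ trials give $N$ successes except with probability $e^{-N}$. Take $B=O(\log(N|S||A|/p))$ and a union bound over pairs and trials. ∎

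### C. Proof of Lemma 4

Because $c\ge0$, both $\mathcal T$ and $\mathcal S$ are monotone maps $\Phi$ with $\Phi(tX)\le t\Phi(X)$ for $t\ge1$. The map $J_n$ inherits these properties, since $J_nV=\lim_j\mathcal S^j0$. They imply nonexpansiveness. Also $J_nW=W$ by (5).

The definition of $X$ reads $\vartheta X+n(X-\mathcal TX)=V+(\vartheta-1)Z$, which is (7b). By uniqueness of the fixed point, $Z=J_nV$ gives $X=J_nV$. Within distance $R$ of $W$, the derivative of $y\mapsto\log(V/\vartheta+(1-1/\vartheta)e^y)$ is at most $1-e^{-2R}/\vartheta$. Nonexpansiveness of $J_{n/\vartheta}$ now gives (7a). ∎

### D. Proof of Lemma 5

Here $C$ denotes constants depending only on $R$. Write $\mathcal S(\cdot)=\min_a(\tilde c+\beta P\,\cdot)$, where
$$\beta=\frac{\gamma n}{n+1},\qquad\tilde c=\frac{V+nc}{n+1}\ge\frac Y{Cn}.$$
Put $f=X/Y-1$ and $v=e^{2u}-1$, so that $|f|\le v\le Cu$. Let
$$\alpha=\frac u{4R},\qquad\varrho=\frac{Ru\theta}n,\qquad t=\frac{c_0}\theta,\qquad\ell=\log\frac{4|S||A|}p,$$
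where $c_0\in(0,1]$ is a small constant depending on $R$.

*Two barriers.* Define $\phi(x)=(x+v)^2/v$ and
$$\Psi^\pm(y,x)=(1\pm\alpha)y\mp ty\,\phi(x/y-1),\qquad Y^\pm=\Psi^\pm(Y,X).$$
On the convex cone $e^{-2u}\le x/y\le e^{2u}$, for small $c_0$,
$$\partial_y\Psi^\pm\in[\tfrac12,2],\qquad\mp\partial_x\Psi^\pm\in[0,4t].\tag{11}$$
We also require $tv\le\alpha/2$, so that $Y^\pm\in[(1-\alpha)Y,(1+\alpha)Y]$. We will show that $Y^-\le\hat{\mathcal S}Y^-$ and $\hat{\mathcal S}Y^+\le Y^+$.

Fix $(s,a)$ and set
$$q=\tilde c+\beta PY,\qquad\hat q=\tilde c+\beta\hat PY,\qquad q_X=\tilde c+\beta PX=\tilde c+\beta\hat PX.$$
Both $(q,q_X)$ and $(\hat q,q_X)$ lie in the cone. Consider the probability measure with mass $\beta\hat P(s'|s,a)Y(s')/\hat q$ at $s'$, and mass $\tilde c/\hat q$ at an extra point where $f=0$. Under it, $f$ has mean $q_X/\hat q-1$ and some variance $\hat\sigma^2$. Since $\phi$ is quadratic,
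$$\tilde c+\beta\hat PY^\pm=\Psi^\pm(\hat q,q_X)\mp\big[(\alpha-tv)\tilde c+t\hat q\hat\sigma^2/v\big].\tag{12}$$

*Sampling error.* Let $\bar f=PX/PY-1$ and $Z_i=(Y/w)(s_i)(f(s_i)-\bar f)$. The $Z_i$ are i.i.d., centered, and bounded by $Cv$. Let $\bar Z$ be their average. By (6),
$$\hat q-q=-\beta PY\,\frac{\sum_iZ_i}{\sum_i(X/w)(s_i)},\qquad\text{so}\qquad|\hat q-q|\le C\beta PY\,|\bar Z|.$$

We use the empirical Bernstein inequality [18, Theorem 4]. For $N$ i.i.d. variables in $[0,1]$ with unbiased sample variance $V_N$, the true mean exceeds the sample mean by more than
$$\sqrt{2V_N\log(2/\delta')/N}+7\log(2/\delta')/(3(N-1))$$
with probability at most $\delta'$.

Let $\sigma^2$ be the variance of $f$ on the sample under weights proportional to $Y/w$. The corresponding mean differs from $\bar f$ by at most $C|\bar Z|$, so $N^{-1}\sum_iZ_i^2\le C(\sigma^2+\bar Z^2)$. Apply the inequality to both signs and all pairs, and absorb the $\bar Z$ term using $N\ge C\ell$. With probability at least $1-p$, every pair satisfies
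$$|\bar Z|\le C\big(\sigma\sqrt{\ell/N}+v\ell/N\big).$$
The law of total variance gives $\hat q\hat\sigma^2\ge\beta\hat PY\sigma^2\ge\beta PY\sigma^2/C$. By the arithmetic-geometric mean inequality,
$$2|\hat q-q|\le t\hat q\hat\sigma^2/v+\omega q,\qquad\omega=Cv\ell/(tN).\tag{13}$$

*Comparison.* Every action has $q\ge Y(s)$ and, by (8), $q_X\ge X(s)-\varrho Y(s)$. Combining (11)–(13) gives
$$\tilde c+\beta\hat PY^-\ge Y^-+(\tfrac12-\omega)(q-Y)+M,$$
where $M=(\alpha-tv)\tilde c-(\omega+4t\varrho)Y$. For an action with $q=Y(s)$, they also give
$$\tilde c+\beta\hat PY^+\le Y^+-M.$$
Now $(\alpha-tv)\tilde c\ge uY/(Cn)$, while $4t\varrho=4c_0Ru/n$ and $\omega\le Cu\theta\ell/(c_0N)$. Choosing $c_0$ small and then $C_R$ large ensures $M\ge0$ and $\omega\le1/2$. This proves both barrier inequalities.

The sequence $\hat{\mathcal S}^j0$ increases to a positive fixed point $\hat Y\le Y^+$. If $\varsigma=\max_sY^-/\hat Y$ exceeded 1, then $\tilde c>0$ would give $Y^-\le\hat{\mathcal S}(\varsigma\hat Y)<\varsigma\hat Y$ at every state, a contradiction. Thus $Y^-\le\hat Y\le Y^+$, and $\operatorname{dist}(\hat Y,Y)\le2\alpha\le u/2$. ∎

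### E. Proof of Lemma 6

First assume exact batches. Each call has at most $I=O_d(D\iota)$ iterations, and the recursion tree is fixed. Attach the shifts to its nodes in advance. An input to $\mathrm{Solve}_l$ is *admissible* if it is within distance $R_l$ of $W$. The *ideal* call rounds the exact $J_{n_l}V$ using the same shift, so its error is at most $\zeta_l$.

*The run with ideal calls.* Let $Y^\circ=J_GV^\circ$ and $\beta=G/(G+1)$. Then
$$Y^\circ\ge(\beta\mathcal T)^k0\ge\beta^k\mathcal T^k0\ge(1-k/G)(1-\gamma^ke^{\bar L})W\ge(1-\tau/2)W.\tag{14}$$
Since $V^\circ\le W/2$, it follows that
$$\mathcal TY^\circ-Y^\circ=(Y^\circ-V^\circ)/G\ge Y^\circ/(4G).$$

For large $D$, the rounding errors in line 2 sum to at most $1/(32G)$. As $\operatorname{dist}(V^\circ,W)\le\log(2K^2)$, all inputs are admissible. By (7a) with $n=G$ and $\vartheta=\theta^{d+1}$, the final $Z$ is within distance $1/(16G)$ of $Y^\circ$ when $D'$ is large. Hence
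$$\mathcal TZ\ge e^{-1/(8G)}\big(1+\tfrac1{4G}\big)Z\ge Z.$$
This gives $(1-\tau)W\le Z\le W$, so $(1-\tau)Z$ satisfies (4).

*One real call.* Fix an admissible $V$ and suppose that the subcalls are ideal. Put $n=n_l$ and $Y=J_nV$. Initially $\operatorname{dist}(Z,Y)\le u$. Assume this holds at the start of an iteration.

If $l=1$, then $n=\theta$ and $\mathcal SX\ge e^{-2u}X$, which gives (8). If $l>1$, the subcall input is within distance $3R_l=R_{l-1}$ of $W$. By Lemma 4, its exact solution $X'$ satisfies
$$\operatorname{dist}(X',Y)\le u,\qquad X'-\mathcal SX'\le\theta(e^{2u}-1)X'/n.$$
The rounding error is $\zeta_{l-1}\le pu\le u\theta/n$, so nonexpansiveness again gives (8). In both cases $R$ depends only on $d$.

The function $X$ is independent of batch $(l,i)$, so Lemma 5 preserves the invariant with probability at least $1-p$. At termination $\operatorname{dist}(Z,Y)\le p\zeta_l$, and the two roundings differ at a given state with probability at most $p$. Therefore, except with probability $(I+|S|)p$, the call returns its ideal output and all its subcall inputs are admissible.

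*Reuse.* Let $\mathcal H_l$ be the run in which level $l$ is ideal and the higher levels are real, so that $\mathcal H_0$ is Algorithm 2. The run $\mathcal H_l$ never reads a level-$l$ batch. Each of its level-$l$ inputs is thus independent of those batches and of the shifts in that call's subtree.

Apply the one-call bound to each such input that is admissible. If all are admissible and none fails, then $\mathcal H_{l-1}$ reproduces $\mathcal H_l$ call by call and has admissible inputs at the next level. Descend from $l=d$ to $l=1$.

The total failure probability is at most $(I+|S|)p$ times the number of calls, plus $dIp$ from Lemma 3. This is $O_d(|S|G^2I^{d+1}p)$, which is at most $\sqrt p$ for large $D$.

*Cost.* Sampling takes $O_d(IN\iota^2)=O_d(\theta^{d+1}\iota^4)$ backups. Line 5 takes $O_d(\theta^{d+1}I^d\log G)$ backups in total. ∎

### F. Proof of Theorem 7

Abort if an empirical solution is infinite or if the count in Lemma 2 is exceeded. Since $G=O(HL)$, Lemmas 2 and 6 give (9). Each refinement uses fresh randomness, so the probability of a first failure is $O(L\sqrt p)\le\delta$ for large $D$. Without a failure, Lemma 2 gives (10).

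For general $S$, we have $\mathcal T^k0\le\mathcal T^{k+1}0$ and $(1-\tau/4)W\le\mathcal T^k0\le W$. Thus $(1-\tau)\mathcal T^k0$ satisfies (4) after $k=O(HL)$ backups. Lemma 2 does not use finiteness of $S$. ∎

### G. Proof of Theorem 8

Notation in this proof is local. Set
$$k=\big\lceil\sqrt{T/(H\log T)}\,\big\rceil,\qquad m=\lceil2T/k\rceil,\qquad N=km,$$
$$B=2(N+1),\qquad\alpha=\frac1{96kB},\qquad\kappa=\frac1{4m},\qquad n=\frac{3(N+1)}\kappa.$$
Then $N=O(T)$ and $m\ge H$. Append evaluations of the output policies, and pad to $N$ queries.

Query $t$ has a policy $\pi^t$ and a test function $v^t$. For an evaluation, $v^t=V_f^{\pi^t}$. For a backup, $v^t$ is the argument and $\pi^t$ is arbitrary. A change of $P$ that preserves the transition matrix of $\pi^t$ preserves $v^t$. If it also preserves $Pv^t$, it preserves the answer.

*Balanced vectors.* Given at most $N$ vectors in $\mathbb R^n$, take a vertex $\sigma$ of the set of points in $[-\kappa,1]^n$ orthogonal to them and to $\mathbf 1$. At most $N+1=\kappa n/3$ entries lie strictly between the bounds, and $\sum_i(\sigma_i+\kappa)=\kappa n$. Hence $\max_i\sigma_i=1$, and at most $2\kappa n$ entries exceed $-\kappa$. Call such a vector balanced.

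*A sawtooth network.* There are $n$ actions. Unspecified rewards and utilities are zero, and unspecified probability goes to an absorbing sink. We identify a state with its optimal value under $r+\lambda g$, as a function of $\lambda\in[0,1]$. A *$j$-cell* is an interval $[iB^{1-j},(i+1)B^{1-j}]\subset[0,1]$.

State $p_1$ yields utility 1, and $q_1$ is the sink. Inductively, $p_j-q_j=A_jx_j$, where $q_j$ is affine on each $j$-cell and $x_j$ maps each $j$-cell affinely onto $[0,1]$. Initially $A_1=1$ and $x_1=\lambda$.

For $1\le j\le k$ and $0\le i\le B$, leaf $e_{j,i}$ either moves to $p_j$, or earns reward $\gamma A_ji/B$ and moves to $q_j$. Thus $e_{j,i}=\gamma(q_j+A_j\max\{x_j,i/B\})$. For odd $i$,
$$e_{j,i-1}-2e_{j,i}+e_{j,i+1}=\gamma A_j\,\mathrm{tent}_i(x_j)/B,\tag{15}$$
where $\mathrm{tent}_i$ is the unit-height tent on $[(i-1)/B,(i+1)/B]$.

For each odd $i$, give $p_{j+1}$ probability $\alpha$ of moving to each of $e_{j,i\pm1}$, and give $q_{j+1}$ probability $2\alpha$ of moving to $e_{j,i}$. The induction continues with $x_{j+1}=\sum_{i\text{ odd}}\mathrm{tent}_i(x_j)$ and $A_{j+1}=\gamma^2\alpha A_j/B$.

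Put $s_j=A_jB^{j-1}$, so that $s_{j+1}\le\alpha s_j$. On a $j$-cell, the slope of every leaf varies by at most $2s_j$. Indeed, leaves of level below $j$ are affine there. At level $l\ge j$, the variation is at most $2s_l$ plus $B\alpha\le1/2$ times the largest variation at level $l-1$.

*Hidden chains.* For each $j\le k$, add layers $1,\dots,m$ of $n$ states each, and a head state. Layer 0 consists of the leaves $e_{j,i}$. By default the head moves uniformly to layer $m$, and layer $i\ge1$ moves uniformly to layer $i-1$. At the initial state, one action yields utility 1 and stops. The others yield reward 1 and move to a uniformly random head.

Before query $(j-1)m+1$, choose a function on layer 0 of the form
$$u_0=\tfrac12\sum_{i\text{ odd}}\beta_i(\mathbf 1_{i-1}-2\cdot\mathbf 1_i+\mathbf 1_{i+1})$$
that is orthogonal to all previous test functions. There are $N+1$ coefficients, so we can arrange $\max_i|\beta_i|=\beta_{i^*}=1$ for some $i^*$. Then $|u_0|\le1$ and $u_0$ has mean zero.

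Let $\bar e_j$ and $\psi_j$ be the averages over $i$ of $e_{j,i}$ and $u_0(i)e_{j,i}$. Starting from $I_1=[0,1]$, choose a $(j+1)$-cell $I_{j+1}\subset I_j$ under tent $i^*$. By (15), $\psi_j$ is nonnegative and affine there, with $|\psi_j'|\ge s_j/(8B)$. Everywhere, $|\psi_j'|\le s_j$.

Before answering query $t=(j-1)m+i$, with $1\le i\le m$, modify layer $i$ of chain $j$ as follows.

- Choose $u_i$ on this layer so that $\kappa u_i$ is balanced for $v^1,\dots,v^t$. Put $z=\mathbf 1\{u_i>-1\}$.
- At each of its states $s$, choose $\sigma_s$ balanced for $\pi^1(\cdot|s),\dots,\pi^t(\cdot|s)$.
- Give $(s,a)$ density $1+z(s)\sigma_s(a)u_{i-1}$ relative to the default transition.

This is a probability density. The change preserves the transition matrices of $\pi^1,\dots,\pi^t$. It also preserves all earlier answers, because $u_{i-1}$ is orthogonal to $v^1,\dots,v^{t-1}$. After query $jm$, modify the head in the same way, using $u_m$ and any $z\in[0,1]$. Again no answer changes.

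Fix $\lambda$ with $\psi_j(\lambda)\ge0$. On layer $i$, let $M_i$, $D_i$, and $\bar z_i\le2\kappa$ be the averages of $V_\lambda^\star$, $u_iV_\lambda^\star$, and $z$. By induction, $V_\lambda^\star(s)=\gamma(M_{i-1}+z(s)D_{i-1})$, and
$$M_i+D_i=\gamma(M_{i-1}+D_{i-1}),\qquad D_i=\gamma(1-\bar z_i)D_{i-1}\ge0.$$
The head therefore has value $\gamma^{m+1}(\bar e_j+y_j\psi_j)$, where $y_j=1-(1-z)\prod_i(1-\bar z_i)$. The product is at least $1/2$, so we can realize any $y_j\in[1/2,1]$.

*Choosing the heads.* Write $b=\gamma^{m+2}b_0/k$ and
$$\Phi_j=\sum_{l\le k}\bar e_l+\sum_{l<j}y_l\psi_l+\tfrac34\psi_j-b_0\lambda.$$
We keep the values of $\Phi_j$ at the two ends of $I_{j+1}$ equal. For $j=1$, this fixes $b_0$ before any query. Leaf slopes lie in $[0,1]$, $e_{1,0}=\gamma\lambda$, and $1+\frac34u_0>0$. Hence $0<b\le\gamma^m\le1/2$, and the stopping action gives $\xi=1/2$.

Given the invariant for $j$, we have $|\Phi_j'|\le2ks_{j+1}$ on $I_{j+1}$. After query $jm$, choose $\psi_{j+1}$ and $I_{j+2}$ first. The secant slope of $\Phi_j+\frac34\psi_{j+1}$ on $I_{j+2}$ has magnitude at most $3ks_{j+1}\le s_j/(32B)$. We cancel it by choosing $y_j$ with $|y_j-\frac34|\le\frac14$. This gives the invariant for $j+1$.

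*Two final models.* The function $\Phi_k$ is affine on $I_{k+1}$, and hence constant there. If $y_k=3/4$, the dual function $V_\lambda^\star(\rho)-\lambda b$ equals $1+\gamma^{m+2}\Phi_k/k$ on this cell. By convexity this constant is its minimum. By linear programming duality for finite constrained MDPs [1], it equals $V_r^\star$.

If instead $y_k=1/2$, the dual function at the peak end $\lambda\le1$ of the cell is smaller by
$$\Delta=\frac{\gamma^{m+3}A_k}{8kB(B+1)}.$$
All answers, and the transition matrices of the output policies, agree in the two models. In the first model we therefore have
$$V_r^{\hat\pi}(\rho)+\lambda\big(V_g^{\hat\pi}(\rho)-b\big)\le V_r^\star-\Delta.$$
Finally, $\gamma\ge e^{-2/H}$ gives $\log(1/\Delta)=O(m/H+k\log T)=O(\sqrt{T\log T/H})$. ∎
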